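# Average Overconfidence of Nonlinear Kalman Filters with Unbiased Moments: A Proof via One Completed Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Kalman filter (KF) computes its gain and its reported covariance from the same approximate moments. Jiang, Shi, and Moura proved that one such update is overconfident on average, in the positive semidefinite order. They assume that the approximate cross-covariance is unbiased, that the approximate innovation covariance is unbiased and positive definite, and that the predicted covariance is not overstated on average. Their proof combines whitening, a completed square, and a Cauchy–Schwarz lemma for random matrices. We prove the full theorem, including its equality case, by completing a single square and taking a mean. The square is weighted by the sum of the actual and approximate innovation covariances, and no auxiliary inequality is needed. Under the same assumptions, the calculation gives the expected covariance gap exactly in terms of the gain error and the prediction bias.

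## 1 Introduction

The Kalman filter (KF) corrects a predicted state by adding a gain times the measurement residual. The best gain depends on two matrices: the state–measurement cross-covariance and the innovation covariance. For a nonlinear measurement these matrices are usually unavailable, so the extended, unscented, and cubature KFs approximate them. Each of these filters then reports the covariance that its gain would achieve if the approximations were exact.

Jiang, Shi, and Moura [1, Theorem 1] showed that this report is optimistic even when the two approximations are unbiased. Provided that the predicted covariance is not overstated on average, the actual updated covariance dominates the reported one in expectation. Equality requires an unbiased predicted covariance and an almost surely constant gain. Their argument whitens the innovation and completes a square. The remainder is still nonlinear in the approximations, and they bound it with a separate lemma based on the Cauchy–Schwarz inequality. Later papers build on the theorem [2–4], but we know of no second proof of it in the literature.

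Related effects have a longer history. For ensemble KFs, covariance underestimation caused by sampling error is analyzed in [5–8], with concavity and Jensen's inequality used in [6, 8]. In decision analysis, the optimism of an optimized unbiased estimate is called the optimizer's curse [9]. The same effect appears in stochastic programming [10] and in the comparison of training and test errors [11, Exercise 2.9]. From that literature we borrow the idea of comparing the estimated optimizer with the true one, which is deterministic. Completing a square around the optimal gain is also classical; see [4, Proposition 1] for a recent statement.

This paper weights the square so that the remainder is affine in the approximations. Unbiasedness then removes the remainder directly. Under the assumptions of [1, Theorem 1], we obtain:

- a proof of the inequality and its equality case without whitening, matrix square roots, Cauchy–Schwarz, convexity, or any optimality property of the gain;
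- an exact formula for the expected gap, from the same calculation.

Section 2 states and proves the theorem and compares the proof with earlier arguments. Section 3 gives exact examples and a short extension. Section 4 concludes.

## 2 Method

### 2.1 Formulation of one measurement update

Fix a time step and condition on the past measurements. Let $P$, $C$, and $S$ be the actual predicted covariance, cross-covariance, and innovation covariance. They are deterministic, with sizes $n\times n$, $n\times m$, and $m\times m$. An update with a fixed gain $L$ has error covariance

$$
J(L):=P+LSL^T-LC^T-CL^T. \tag{1}
$$

The filter has only approximations $\hat P$, $\hat C$, and $\hat S$. Following [1], we model them as random matrices with finite means, where $\hat P$ is symmetric and $\hat S$ is symmetric positive definite. They may depend on one another in any way. The notation corresponds to that of [1] as follows.

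| Quantity | Actual | Approximate |
|---|---|---|
| Predicted covariance | $P=P_{k\mid k-1}$ | $\hat P=P_{k\mid k-1,\mathrm{est}}$ |
| Cross-covariance | $C=P_{xz,k}$ | $\hat C=P_{xz,k\mid k-1}$ |
| Innovation covariance | $S=S_k$ | $\hat S=S_{k\mid k-1}$ |

We assume no second or inverse moments. If a symmetric random matrix $M$ is the sum of an integrable matrix and a positive semidefinite one, then $\mathbb E[M]$ is read through the values $\mathbb E[v^TMv]\in(-\infty,+\infty]$ for $v\in\mathbb R^n$. For integrable $M$, this agrees with the usual expectation.

### 2.2 The conventional update and its overconfidence

The conventional filter uses the gain $\hat K:=\hat C\hat S^{-1}$. As in [1], its reported and actual covariances are defined by

$$
P_{\mathrm{est}}:=\hat P-\hat K\hat S\hat K^T,\qquad P_{\mathrm{ac}}:=J(\hat K). \tag{2}
$$

The assumptions of [1, Theorem 1] are

$$
\mathbb E[\hat C]=C,\qquad \mathbb E[\hat S]=S,\qquad \mathbb E[\hat P]\preceq P, \tag{3}
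$$

where $\preceq$ is the positive semidefinite order. That theorem also lists unbiasedness of the noise-free measurement covariance. This is equivalent to the second condition, because the two covariances differ by the known noise covariance.

Since $\hat S\succ0$, its mean $S$ is positive definite. We can therefore define the deterministic gain $K:=CS^{-1}$.

**Theorem 1.** *Let $\hat S$ be symmetric positive definite, and suppose that (3) holds. Then*

$$
\mathbb E[P_{\mathrm{ac}}-P_{\mathrm{est}}]
=\big(P-\mathbb E[\hat P]\big)+\mathbb E\big[(\hat K-K)(S+\hat S)(\hat K-K)^T\big]\succeq0. \tag{4}
$$

*The expected gap is zero if and only if $\mathbb E[\hat P]=P$ and $\hat K$ is almost surely constant.*

**Proof.** Put $W:=S+\hat S\succ0$. By (1) and (2),

$$
P_{\mathrm{ac}}-P_{\mathrm{est}}=P-\hat P+\hat KW\hat K^T-\hat KC^T-C\hat K^T. \tag{5}
$$

Since $SK^T=C^T$ and $\hat K\hat S=\hat C$, we have $\hat KC^T=\hat KWK^T-\hat CK^T$. Insert this and its transpose into (5), and complete the square:

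$$
P_{\mathrm{ac}}-P_{\mathrm{est}}=P-\hat P+(\hat K-K)W(\hat K-K)^T+\big[\hat CK^T+K\hat C^T-KWK^T\big]. \tag{6}
$$

The bracket has mean zero, because $K$ is deterministic, $\mathbb E[\hat C]=KS$, and $\mathbb E[W]=2S$. Taking means gives the identity in (4), and both of its terms are positive semidefinite.

Their sum is zero exactly when both are zero. Since $W\succ0$, this means that $\mathbb E[\hat P]=P$ and $\hat K=K$ almost surely. Finally, if $\hat K$ is almost surely equal to any constant $L$, taking means in $\hat C=L\hat S$ gives $L=K$. ∎

The inequality and the equality criterion together are Theorem 1 of [1]. Equation (6) also shows that the expected gap is always defined in the sense of Section 2.1, since every term other than the square is integrable.

To see where the weight $W$ comes from, suppose that $C=0$, so that the innovation is uncorrelated with the prediction error. Applying $\hat K$ then adds $\hat KS\hat K^T$ to the actual covariance, while the filter subtracts $\hat K\hat S\hat K^T$ from its report. These two effects sum to $\hat KW\hat K^T$. Equation (6) says that, up to a zero-mean term, the general case is the same with $\hat K-K$ in place of $\hat K$.

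### 2.3 Relationship to earlier arguments

The proof in [1] completes a square that, in the present coordinates, has weight $S$. It leaves the remainder $\hat C\hat S^{-1}\hat C^T-CS^{-1}C^T$, so it must still establish

$$
\mathbb E[\hat C\hat S^{-1}\hat C^T]\succeq CS^{-1}C^T. \tag{7}
$$

After whitening, this is reduced to a lemma on random vectors. The lemma treats a zero mean separately, introduces the square root and inverse square root of a random matrix, and applies Cauchy–Schwarz in $L^2$. Its equality clause comes from the equality case of Cauchy–Schwarz. With the weight $S+\hat S$, the need for (7) never arises, and all of these steps disappear.

One could instead deduce (7) from Jensen's inequality and the joint convexity of $(C,S)\mapsto CS^{-1}C^T$ [12], in the spirit of [6, 8]. That route moves the work into the convexity theorem, and it still needs a completed square to handle $P_{\mathrm{ac}}$.

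The closest relative of our proof is the optimizer's curse argument [9–11]. Let $\hat J$ be (1) with the approximate moments, so that $P_{\mathrm{est}}=\hat J(\hat K)$. Adapted to the present setting, that argument reads

$$
\mathbb E[\hat J(\hat K)]\preceq\mathbb E[\hat J(K)]\preceq J(K)\preceq\mathbb E[J(\hat K)].
$$

It first needs the lemma that the Kalman gain minimizes (1) in the positive semidefinite order, with uniqueness for the equality case. It then applies the lemma to both $\hat J$ and $J$. The square in (6) is the sum of the slacks in these two applications, so the underlying mechanism is the same. Our proof obtains that sum directly from the definitions, which replaces both the lemma and the chain by one identity.

## 3 Results

### 3.1 Exact scalar examples

Take $P=\hat P=5$ and $C=S=2$, so that $K=1$. In each row below, the pair $(\hat C,\hat S)$ takes two equally likely values and satisfies (3). The expected covariances are computed from (2). The last column is computed separately from the right side of (4), and it equals their difference.

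| Values of $(\hat C,\hat S)$ | Values of $\hat K$ | $\mathbb E[P_{\mathrm{ac}}]$ | $\mathbb E[P_{\mathrm{est}}]$ | $\mathbb E[(S+\hat S)(\hat K-K)^2]$ |
|---|---|---|---|---|
| $(1,2),\ (3,2)$ | $1/2,\ 3/2$ | $7/2$ | $5/2$ | $1$ |
| $(2,1),\ (2,3)$ | $2,\ 2/3$ | $37/9$ | $7/3$ | $16/9$ |
| $(1,1),\ (3,3)$ | $1,\ 1$ | $3$ | $3$ | $0$ |

The first two rows show that an error in either moment can cause overconfidence. In the third row both moments are always wrong, but the gain is correct and the expected gap vanishes. The expectation in Theorem 1 is essential: the outcome $(1,2)$ gives $P_{\mathrm{ac}}-P_{\mathrm{est}}=-1$.

### 3.2 Understated innovation covariance

Equation (6) holds for every outcome, and its derivation does not use unbiasedness. It therefore also covers a filter that understates the innovation covariance on average.

**Corollary 2.** *Let $\hat S$ be symmetric positive definite. Suppose that $\mathbb E[\hat C]=C$, $\mathbb E[\hat S]\preceq S$, and $\mathbb E[\hat P]\preceq P$. Then*

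$$
\mathbb E[P_{\mathrm{ac}}-P_{\mathrm{est}}]\succeq K\big(S-\mathbb E[\hat S]\big)K^T\succeq0.
$$

**Proof.** We have $S\succeq\mathbb E[\hat S]\succ0$, so $K$ is defined and (6) holds. Its bracket now has mean $K(S-\mathbb E[\hat S])K^T$. The means of $P-\hat P$ and of the square are positive semidefinite. ∎

The upper bound on $\mathbb E[\hat S]$ cannot simply be dropped. In the setting of Section 3.1, the deterministic pair $(\hat C,\hat S)=(2,4)$ gives $P_{\mathrm{ac}}=7/2$ and $P_{\mathrm{est}}=4$.

## 4 Conclusion

The overconfidence theorem of Jiang, Shi, and Moura follows from one completed square and linearity of expectation. Under their assumptions, the expected gap equals the shortfall in the predicted covariance plus the second moment of the gain error, weighted by $S+\hat S$. Both the sign of the gap and the equality case can be read from this formula. Like the original theorem, the result concerns a single update, averaged over the approximation errors.
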